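\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tX}{\widetilde{X}}
\allowdisplaybreaks

\begin{document}

\title{A Quantitative Converse to the Semi-Deterministic Capacity Theorem for the Cognitive Interference Channel with a Common Cognitive Message and Sharp Constants for the Gaussian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rini and Huppert showed that an outer bound without auxiliary random variables is the capacity region of the cognitive interference channel with a common cognitive message whenever the link to the cognitive receiver is deterministic.
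We determine how far this theorem extends.
For every finite-alphabet cognitive link we give a single-letter formula for $g$, the worst-case loss in cognitive rate that separates this bound from capacity.
The worst case is over all primary links, which may also hear an additional input of the cognitive transmitter.
We then prove that $g\le D\le 2g+\frac52\sqrt g$, where $D$ is an entropic distance from the cognitive link to a deterministic one.
Thus, uniformly in the alphabet sizes, the worst-case gap is bounded if and only if the link is approximately deterministic.
The coefficients $1$ and $2$ and the exponent $1/2$ are optimal.
For the Gaussian channel, the best universal per-user gap to the same outer bound is $\log_2\frac{1+\sqrt5}{2}\approx0.694$ bits, and the known factor two cannot be lowered.
\end{abstract}

\begin{IEEEkeywords}
cognitive interference channel, semi-deterministic channel, constant gap, deterministic approximation, entropic doubling.
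\end{IEEEkeywords}

\section{Introduction}

In a cognitive interference channel \cite{DMT}, two transmitter/receiver pairs share a medium, and the cognitive transmitter knows the message of the primary one.
Capacity has been found under conditions that compare the two receivers, such as ``very weak interference'' \cite{WVA} and ``very strong interference'' \cite{MYK}.
It has also been found for a Z-channel with a noiseless primary link \cite{LMGS}.

Rini and Huppert \cite{RH1} introduced the variant in which the primary receiver decodes both messages, and they obtained two results that need no such comparison.
If the cognitive output is a function of the inputs, a simple outer bound is the capacity region \emph{for every primary link}.
If the channel is Gaussian, the same bound is within $1.87$ bits and within a factor two of capacity.
Their longer paper \cite{RH2} lowers the gap to one bit, the value found in \cite{RTD1} for the classical model.
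The bound is known to be loose for some Gaussian channels \cite{RTD2}, and tighter bounds with auxiliary Random Variables (RVs) appear in \cite{RH2}.

The one-bit result is proved by imitating the scheme for the deterministic link.
Telatar and Tse \cite{TT} bound the gap for a class of interference channels in a related way.
Such arguments show that being nearly deterministic is sufficient for a small gap.
They leave open whether the same guarantee could hold for very different noisy links, perhaps with better codes.
We show that it cannot.
We compute the best guarantee for each finite-alphabet cognitive link, with a converse that covers all codes, and we extract a deterministic model of the link from any such guarantee.
To our knowledge neither statement was known.
All gaps in this paper are measured from the outer bound of \cite{RH1} to the true capacity region.

\smallskip
\emph{Paper organization and contributions}
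\smallskip

{\bf $\bullet$ Sec.~\ref{sec:model}: we define the model and the worst-case gap of a cognitive link.}
The primary link is arbitrary and may hear an extra input of the cognitive transmitter.

{\bf $\bullet$ Sec.~\ref{sec:inner}: we compare the known inner and outer bounds} through three losses, one for each constraint of the outer bound.

{\bf $\bullet$ Sec.~\ref{sec:exact}: we find the exact worst-case gap} of every finite-alphabet cognitive link.

{\bf $\bullet$ Sec.~\ref{sec:inverse}: we prove that a small worst-case gap forces an approximately deterministic link}, with optimal leading coefficient and exponent.
We also list the links whose gap is zero.

{\bf $\bullet$ Sec.~\ref{sec:additive}: we treat additive noise on a finite abelian group.}
If the cognitive input can reach the whole group, the gap is within a factor two of the entropic doubling of the noise.

{\bf $\bullet$ Sec.~\ref{sec:gauss}: we determine the best constant gap and constant factor for the Gaussian case.}
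The gap is found for every pair of powers, in the worst case over the gains.

{\bf $\bullet$ Sec.~\ref{sec:concl}: we summarize the results.}

\section{Channel Model}
\label{sec:model}

We use the memoryless Cognitive InterFerence Channel with a Common Cognitive Message (CIFC-CCM) of \cite{RH1}.
The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$.
Encoder~1 knows both, and encoder~2 knows $W_2$.
Decoder~1 must recover $W_1$ from $Y_1^N$, and decoder~2 must recover $(W_1,W_2)$ from $Y_2^N$.
The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability, and we call all of its points achievable.
Logarithms are in base two.
Alphabets are finite except in Sec.~\ref{sec:gauss}.

Write $X=(X_1,X_2)$, with alphabet $\cX$.
A \emph{cognitive link} is a transition law $K=P_{Y_1|X}$.
A \emph{channel over $K$} is a CIFC-CCM of the following form.
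\begin{itemize}
\item Encoder~2 sends $X_2$. Encoder~1 sends $\tX_1=(X_1,B)$, where $B$ ranges over any finite set, possibly a singleton. We put $\tX=(\tX_1,X_2)$.
\item The output $Y_1$ has law $K(\cdot|X)$, whatever the value of $B$.
\item The \emph{primary link} $P_{Y_2|\tX}$ is arbitrary.
\end{itemize}
The input $B$ only duplicates letters as far as receiver~1 is concerned.
In particular, every channel over a deterministic $K$ is semi-deterministic in the sense of \cite{RH1}.

The \emph{outer bound} of \cite{RH1} is the union, over the laws of $\tX$, of the nonnegative pairs with
\begin{subequations}\label{eq:outer}
\begin{align}
R_1&\le I(X_1;Y_1|X_2),\\
R_1&\le I(\tX_1;Y_2|X_2),\\
R_1+R_2&\le I(\tX;Y_2).
\end{align}
\end{subequations}
If $(R_1,R_2)$ satisfies \eqref{eq:outer}, then $(0,R_2)$ is achievable, because the encoders can cooperate fully in sending $W_2$.

The \emph{worst-case gap} $g(K)$ is the infimum of the $\Delta\ge0$ such that $((R_1-\Delta)^+,R_2)$ is achievable for every channel over $K$ and every $(R_1,R_2)$ in its outer bound.
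The semi-deterministic theorem of \cite{RH1} says that $g(K)=0$ for deterministic $K$.

\begin{rem}
If both rates may be reduced by $\Delta$, the worst-case gap lies between $g(K)/2$ and $g(K)$.
Indeed, part of $W_2$ can be sent in place of part of $W_1$, so a loss of $\Delta$ per user can be turned into a loss of $2\Delta$ in $R_1$ alone.
\end{rem}

\section{The Losses Between the Inner and the Outer Bound}
\label{sec:inner}

We use the following inner bound. It is \cite[Th.~4.1]{RH2} with $U_{1c}=U$, $U_{2c}=V$ and $U_{2pb}=\tX_1$.
For any joint law of $(U,V,\tX)$ put
\[
F_1=I(U;Y_1|V)-I(U;X_2|V).
\]
Then the nonnegative pairs with
\begin{subequations}\label{eq:inner}
\begin{align}
R_1&\le F_1,\label{eq:in1}\\
R_1&\le I(\tX_1;Y_2|X_2,V),\label{eq:in2}\\
R_1+R_2&\le I(\tX;Y_2),\label{eq:in3}\\
R_1+R_2&\le I(U,V;Y_1)+I(\tX;Y_2|U,V),\label{eq:in4}\\
2R_1+R_2&\le F_1+I(V;Y_1)+I(\tX;Y_2|V)\label{eq:in5}
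\end{align}
\end{subequations}
are achievable.

From now on $(U,V)$ is generated from $X$ alone, so that $(U,V)-X-(B,Y_1,Y_2)$ is a Markov chain.
Define the losses
\begin{align*}
\ell_1&=I(X_1;Y_1|X_2)-F_1,\\
\ell_2&=I(V;X_1|X_2),\\
\ell_3&=I(U,V;X|Y_1).
\end{align*}
They do not depend on the primary link.
We have $F_1=I(U;Y_1|X_2,V)-I(U;X_2|V,Y_1)$ and $I(X_1;Y_1|X_2)=I(V,U,X_1;Y_1|X_2)$, so the chain rule gives
\begin{align}
\ell_1={}&I(X_1;Y_1|X_2,U,V)\nonumber\\
&+I(V;Y_1|X_2)+I(U;X_2|V,Y_1).\label{eq:l1}
\end{align}

\begin{lem}{\bf One Loss for Each Constraint.}\label{lem:loss}
For every channel over $K$, every input law and every $P_{U,V|X}$, the nonnegative pairs with
\begin{align*}
R_1&\le I(X_1;Y_1|X_2)-\ell_1,\\
R_1&\le I(\tX_1;Y_2|X_2)-\ell_2,\\
R_1+R_2&\le I(\tX;Y_2)-\ell_3
\end{align*}
are achievable.
\end{lem}

\begin{IEEEproof}
The first constraint is \eqref{eq:in1}.
The right side of \eqref{eq:in2} equals $I(\tX_1;Y_2|X_2)-I(V;Y_2|X_2)$, and $I(V;Y_2|X_2)\le\ell_2$ by data processing.
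For $T=V$ and for $T=(U,V)$,
\begin{align*}
&I(T;Y_1)+I(\tX;Y_2|T)\\
&\quad=I(\tX;Y_2)-I(T;Y_2)+I(T;Y_1)\\
&\quad\ge I(\tX;Y_2)-I(T;X)+I(T;Y_1)\\
&\quad= I(\tX;Y_2)-I(T;X|Y_1)\ \ge\ I(\tX;Y_2)-\ell_3 .
\end{align*}
So the third constraint implies \eqref{eq:in3} and \eqref{eq:in4}.
Added to the first, it implies \eqref{eq:in5}.
\end{IEEEproof}

\section{The Exact Worst-Case Gap of a Cognitive Link}
\label{sec:exact}

For a law $P$ of $X$ let
\[
\gamma(P)=\inf_{P_{U,V|X}}\max\{\ell_1,\ell_2,\ell_3\}.
\]
Lemma~\ref{lem:loss} bounds the gap by $\sup_P\gamma(P)$.
A code might hope to do better by using memory across channel uses or by changing the input law.
We construct primary links that rule out both possibilities.

Put
\begin{align*}
F_2&=H(X_2)+H(X_1|X_2,V)=H(X)-\ell_2,\\
F_3&=I(X;Y_1)+H(X|Y_1,U,V)=H(X)-\ell_3.
\end{align*}
Let $\cS$ be the set of triples $(P,\rho_1,\rho_2)$, with $\rho_1,\rho_2\in\mathbb R$, such that
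\[
\rho_1\le F_1,\qquad \rho_2\le\min\{F_2,F_3\}
\]
for $X\sim P$ and some $P_{U,V|X}$.

\begin{lem}{\bf Cardinality and Convexity.}\label{lem:S}
In the definitions of $\gamma$ and $\cS$ one may take $|\mathcal V|\le|\cX|+3$ and $|\mathcal U|\le|\cX|+2$.
The function $\gamma$ is continuous, the infimum defining it is attained, and $\cS$ is closed and convex.
\end{lem}

\begin{IEEEproof}
Each $F_j$ is a function of $P$ plus an average over the values of $V$.
By Carath\'eodory's theorem we can reweight these values, keeping at most $|\cX|+3$ of them, without changing $P$ or the three averages.
For each remaining $v$ we can then keep at most $|\cX|+2$ values of $U$ without changing $P_{X|V=v}$, the difference $H(Y_1|U,V=v)-H(X_2|U,V=v)$, or $H(X|Y_1,U,V=v)$.
This preserves all $F_j$ and $\ell_j$.
Continuity, attainment and closedness follow by compactness.
For convexity, append a time-sharing RV to $V$ and use the concavity of $H(X_2)$ and $I(X;Y_1)$ in $P$.
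\end{IEEEproof}

Given a function $m:\cX\to\{1,2,\dots\}$, consider the channel over $K$ with $B\in\{1,\dots,\max m\}$ and
\begin{equation}\label{eq:test}
Y_2=\bigl(X,\ \min\{B,m(X)\}\bigr).
\end{equation}
Each use of the letter $x$ offers $\log m(x)$ additional bits to receiver~2.
The next lemma adapts the converse in \cite{LMGS}, and uses its auxiliary RVs.

\begin{lem}{\bf A Converse for the Channels \eqref{eq:test}.}\label{lem:conv}
If $(R_1,R_2)$ is achievable on the channel \eqref{eq:test}, then for some $P$
\[
\bigl(P,\ R_1,\ R_1+R_2-\E_P\log m(X)\bigr)\in\cS .
\]
\end{lem}

\begin{IEEEproof}
Take codes of length $N$ with vanishing error probability, and let $\epsilon_N\to0$ be the term in Fano's inequality.
Put $V_k=(Y_1^{k-1},X_{2,k+1}^N)$.
Let $Q$ be uniform on $\{1,\dots,N\}$ and independent of everything else, and set
\[
U=W_1,\quad V=(Q,V_Q),\quad X=X_Q,\quad Y_1=Y_{1,Q}.
\]
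Here $X_k$ denotes the pair $(X_{1,k},X_{2,k})$.
The chain $(U,V)-X-Y_1$ holds, and $Y_1$ is the output of $K$.

Since $W_1$ is independent of $X_2^N$,
\begin{align*}
N(R_1-\epsilon_N)&\le I(W_1;Y_1^N)-I(W_1;X_2^N)\\
&=\sum_k\bigl[I(W_1;V_k,Y_{1,k})-I(W_1;V_k,X_{2,k})\bigr]\\
&=NF_1,
\end{align*}
where the sum telescopes.
At receiver~2,
\[
N(R_1+R_2-\epsilon_N)\le H(Y_2^N)\le H(X^N)+N\,\E\log m(X).
\]
We bound $H(X^N)$ in two ways.
First, $Y_1^{k-1}$ is independent of $X^N$ given $X^{k-1}$, so
\begin{align*}
H(X^N)&=H(X_2^N)+\sum_kH(X_{1,k}|X_2^N,X_1^{k-1},Y_1^{k-1})\\
&\le NH(X_2)+\sum_kH(X_{1,k}|X_{2,k},V_k)=NF_2 .
\end{align*}
Second, by Fano's inequality at receiver~1 and the chain rule in reverse order,
\begin{align*}
H(X^N|Y_1^N)&\le\sum_kH(X_k|X_{k+1}^N,Y_1^N,W_1)+N\epsilon_N\\
&\le\sum_kH(X_k|Y_{1,k},W_1,V_k)+N\epsilon_N .
\end{align*}
Adding $I(X^N;Y_1^N)\le NI(X;Y_1)$ gives $H(X^N)\le N(F_3+\epsilon_N)$.
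Now pass to a subsequence on which the law of $X$ converges and use the closedness of $\cS$.
The same limiting argument covers the boundary of the capacity region.
\end{IEEEproof}

\begin{thm}{\bf The Worst-Case Gap.}\label{th:exact}
For every finite-alphabet cognitive link $K$,
\[
g(K)=\max_{P}\ \min_{P_{U,V|X}}\ \max\{\ell_1,\ell_2,\ell_3\},
\]
where $|\mathcal V|\le|\cX|+3$ and $|\mathcal U|\le|\cX|+2$.
The worst case is approached by the deterministic primary links \eqref{eq:test}.
\end{thm}

\begin{IEEEproof}
Let $\Gamma=\max_P\gamma(P)$.
Take a point of the outer bound, an input law for which it satisfies \eqref{eq:outer}, and an optimal $(U,V)$ for the resulting law of $X$.
If $R_1\ge\Gamma$, Lemma~\ref{lem:loss} shows that $(R_1-\Gamma,R_2)$ is achievable.
Otherwise we use the point $(0,R_2)$.
Hence $g(K)\le\Gamma$.

For the reverse inequality assume $\Gamma>0$.
Fix $0\le t<\Gamma$ and a law $P_0$ with $\gamma(P_0)=\Gamma$.
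Let $A_0$ and $H_0$ be the values of $I(X_1;Y_1|X_2)$ and $H(X)$ under $P_0$.
Constant $U$ and $V$ show that $\Gamma\le A_0$, so $t<A_0$.
The point
\[
z_0=(P_0,\ A_0-t,\ H_0-t)
\]
is not in $\cS$, since otherwise some $(U,V)$ would have all three losses at most $t$ under $P_0$.
By Lemma~\ref{lem:S} there is a linear functional
\[
\Lambda(P,\rho_1,\rho_2)=\sum_xc(x)P(x)+\lambda_1\rho_1+\lambda_2\rho_2
\]
such that
\begin{equation}\label{eq:sep}
\Lambda(z_0)>\sup_{\cS}\Lambda .
\end{equation}
Since $\rho_2$ can be decreased without leaving $\cS$, we have $\lambda_2\ge0$.
Since $\rho_2\le\log|\cX|$ on $\cS$, a small increase of $\lambda_2$ preserves \eqref{eq:sep}.
After scaling we may therefore assume $\lambda_2=1$.

Inequality \eqref{eq:sep} also survives adding a constant to $c$ and perturbing $c$ slightly.
For $m(x)=\lceil2^{c(x)+j}\rceil$ we have $\log m(x)-j\to c(x)$ as $j\to\infty$.
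So we may assume that $c=\log m$ with $m$ integer valued.

Use this $m$ in \eqref{eq:test}.
Let $X\sim P_0$, and given $X$ let $B$ be uniform on $\{1,\dots,m(X)\}$.
Then
\begin{align*}
I(\tX_1;Y_2|X_2)&\ge H(X_1|X_2)\ge A_0,\\
I(\tX;Y_2)&=H_0+\E_{P_0}\log m(X).
\end{align*}
Hence $(A_0,R_2)$, with $R_2=H_0+\E_{P_0}\log m(X)-A_0$, lies in the outer bound.
If $(A_0-t,R_2)$ were achievable, Lemma~\ref{lem:conv} would give a point of $\cS$ at which $\Lambda$ equals
\[
\lambda_1(A_0-t)+A_0-t+R_2=\Lambda(z_0).
\]
This contradicts \eqref{eq:sep}.
Thus $g(K)\ge t$ for every $t<\Gamma$.
\end{IEEEproof}

\begin{rem}
The same number is the worst-case gap for the \emph{classical} cognitive interference channel, among the channels over $K$ in ``strong interference'' \cite{MYK}.
These are the channels with $I(X_1;Y_1|X_2)\le I(\tX_1;Y_2|X_2)$ for all input laws, and for them \eqref{eq:outer} is the usual outer bound.
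Every CIFC-CCM code is a classical code, which gives one inequality.
For the other, the channels \eqref{eq:test} are in strong interference, and their receiver~2 can simulate $Y_1^N$ and so decode $W_1$ in any classical code.
\end{rem}

\section{A Small Gap Forces an Approximately Deterministic Link}
\label{sec:inverse}

A deterministic model of $K$ is a function $\varphi$ of the inputs.
It is accurate if receiver~1 nearly knows $\varphi(X)$ and if, given $X_2$, the output $Y_1$ carries little further information about $X_1$.
We therefore define
\begin{align*}
d(P)&=\min_{\varphi}\bigl[H(\varphi(X)|Y_1)+I(X_1;Y_1|X_2,\varphi(X))\bigr],\\
D(K)&=\max_Pd(P).
\end{align*}
The minimum is effectively over the partitions of $\cX$, and the best one may depend on $P$.

Th.~\ref{th:exact} supplies a randomized model $(U,V)$, which we must round to a deterministic one.
We do so with the exponential race behind the strong functional representation lemma of Li and El Gamal \cite{LE}.
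Letting the receiver run the same race with its posterior is the idea of the Poisson matching lemma of Li and Anantharam \cite{LA}.
We need an overhead that vanishes with the information, so we include a proof.

\begin{lem}{\bf Rounding.}\label{lem:round}
If $X\sim P$, $T$ is a finite RV with $T-X-Y_1$, and $s>0$, then
\begin{align*}
d(P)\le{}& I(X_1;Y_1|X_2,T)\\
&+(1+1/s)\,I(T;X|Y_1)+\log(1+s).
\end{align*}
\end{lem}

\begin{IEEEproof}
Discard letters of probability zero.
Write $p(t|x)$ and $p(t|y)$ for the laws of $T$ given $X=x$ and given $Y_1=y$.
Let $\xi=(\xi_t)$ be independent exponential RVs of mean one, independent of $(X,Y_1)$.
With the convention $\xi_t/0=\infty$, put
\[
\varphi_\xi(x)=\arg\min_t\frac{\xi_t}{p(t|x)},\qquad T^*=\varphi_\xi(X).
\]
For each $x$ the minimizer has law $p(\cdot|x)$, and the minimum is exponential of mean one.
So $(T^*,X,Y_1)$ has the same law as $(T,X,Y_1)$, and
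\begin{align}
I(X_1;Y_1|X_2,T^*,\xi)&=H(Y_1|X_2,T^*,\xi)-H(Y_1|X)\nonumber\\
&\le I(X_1;Y_1|X_2,T).\label{eq:r1}
\end{align}

Next let $\beta=1+1/s$ and
\[
\tau_t=\frac{\xi_t}{p(t|Y_1)},\quad \tau=\min_t\tau_t,\quad \Sigma=\sum_t(\tau/\tau_t)^\beta .
\]
The numbers $(\tau/\tau_t)^\beta/\Sigma$ form a probability distribution determined by $(Y_1,\xi)$.
Entropy is at most cross-entropy, so
\[
H(T^*|Y_1,\xi)\le\beta\,\E\log\frac{\tau_{T^*}}{\tau}+\E\log\Sigma .
\]
For the first term write
\[
\tau_{T^*}=\frac{\xi_{T^*}}{p(T^*|X)}\cdot\frac{p(T^*|X)}{p(T^*|Y_1)} .
\]
The first factor and $\tau$ are both exponential of mean one, so their expected logarithms cancel.
This leaves $\E\log(\tau_{T^*}/\tau)=I(T;X|Y_1)$.

For the second term condition on $Y_1=y$, on $\tau$, and on the index attaining $\tau$.
For every other $t$ with $p(t|y)>0$, the RV $\tau_t-\tau$ is then exponential of rate $p(t|y)$, so its density is at most $p(t|y)$.
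The conditional mean of $\Sigma$ is therefore at most
\[
1+\int_\tau^\infty(\tau/u)^\beta\,du=1+s\tau .
\]
Hence $\E\log\Sigma\le\log\E\Sigma\le\log(1+s)$, and
\begin{equation}\label{eq:r2}
H(T^*|Y_1,\xi)\le\beta I(T;X|Y_1)+\log(1+s).
\end{equation}

Since $\xi$ is independent of $(X,Y_1)$, the left sides of \eqref{eq:r1} and \eqref{eq:r2} add up to the average over $\xi$ of the expression minimized in $d(P)$, evaluated at $\varphi_\xi$.
This average is at least $d(P)$.
\end{IEEEproof}

\begin{thm}{\bf The Gap and the Distance to a Deterministic Link.}\label{th:inverse}
For every finite-alphabet cognitive link, $g=g(K)$ and $D=D(K)$ satisfy
\[
g\ \le\ D\ \le\ 2g+\min\bigl\{\tfrac52\sqrt g,\ 1+\log(1+g)\bigr\}.
\]
For each $P$, the same inequalities hold with $\gamma(P)$ and $d(P)$ in place of $g$ and $D$.
\end{thm}

\begin{IEEEproof}
By Th.~\ref{th:exact} it suffices to prove the statement for a fixed $P$. Write $\gamma=\gamma(P)$.

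Take $V$ constant and $U=\varphi(X)$ with $\varphi$ optimal.
Then $\ell_2=0$ and $\ell_3=H(U|Y_1)$, while \eqref{eq:l1} gives $\ell_1\le I(X_1;Y_1|X_2,U)+H(U|Y_1)$.
Hence $\gamma\le d(P)$.

Now let $T=(U,V)$ attain $\gamma$.
Then $I(T;X|Y_1)\le\gamma$, and $I(X_1;Y_1|X_2,T)\le\gamma$ by \eqref{eq:l1}.
Lemma~\ref{lem:round} yields
\[
d(P)\le2\gamma+\gamma/s+\log(1+s)\quad\text{for all } s>0 .
\]
If $\gamma=0$, let $s\to0$.
Otherwise, $s=\gamma$ gives the logarithmic bound.
The choice $s=\sqrt{\gamma/\log e}$, with $\log(1+s)\le s\log e$, gives an overhead of at most $2\sqrt{\gamma\log e}\le\frac52\sqrt\gamma$.
\end{IEEEproof}

So a family of links, with alphabets of any sizes, has bounded worst-case gap exactly when $D$ is bounded.
Its gap tends to zero exactly when $D$ does.
For gap zero, a single primary link without extra input decides the matter.

\begin{cor}{\bf The Links with Gap Zero.}\label{cor:zero}
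For a finite-alphabet link $K$ the following are equivalent.
\begin{enumerate}
\item The outer bound is the capacity region of every channel over $K$.
\item The outer bound is the capacity region when $Y_2=(X_1,X_2)$.
\item There are functions $\varphi$ and $\psi$ such that $\psi(y)=\varphi(x)$ whenever $K(y|x)>0$, and $K(\cdot|x)$ depends only on $(\varphi(x),x_2)$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Statement 3) gives $D(K)=0$ and hence 1), and 1) contains 2).
Assume 2).
Let $P_0$ be uniform on $\cX$ and let $A_0$ be the corresponding value of $I(X_1;Y_1|X_2)$.
The pair $(A_0,\log|\cX|-A_0)$ lies in the outer bound, so it is achievable.
Lemma~\ref{lem:conv} with $m\equiv1$ gives $P$ and $(U,V)$ with
\[
A_0\le F_1,\qquad \log|\cX|\le H(X)-\max\{\ell_2,\ell_3\}.
\]
The second inequality forces $P=P_0$ and $\ell_2=\ell_3=0$, and then the first forces $\ell_1=0$.
By Th.~\ref{th:inverse}, $d(P_0)=0$.
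Since $P_0$ has full support, this is 3).
\end{IEEEproof}

Thus the only possible extension of the semi-deterministic theorem is to let receiver~1 observe, besides a deterministic output, something generated from that output and $X_2$.

\begin{thm}{\bf Optimality of Th.~\ref{th:inverse}.}\label{th:sharp}
\begin{enumerate}
\item For $0<p\le\frac12$ and every integer $q\ge2$ there is a link with $g=p(1-p)\log q$ and $D=p\log q$.
\item For every integer $L\ge2$ there is a link with $g\le\pi^2/(L+1)^2$ and $D\ge1/L$.
\end{enumerate}
Consequently, whatever the constant $C$, none of the following holds for all links: $D\ge cg$ with $c>1$; $D\le cg+C\sqrt g$ with $c<2$; $D\le C(g+g^\kappa)$ with $\kappa>\frac12$.
\end{thm}

\begin{IEEEproof}
1) Let $X_2$ have one letter and $X_1$ have $q$ letters.
Let $Y_1$ equal $X_1$ with probability $p$ and be erased otherwise.
For any $T-X-Y_1$,
\begin{align*}
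I(X;Y_1|T)&=pH(X|T),\\
I(T;X|Y_1)&=(1-p)I(T;X).
\end{align*}
Their sum is at least $pH(X)$, with equality for constant $T$. So $d(P)=pH(X)$.
With $T=(U,V)$, \eqref{eq:l1} gives $(1-p)\ell_1+p\ell_3\ge p(1-p)H(X)$.
If $V$ is constant and $U$ is the output of an independent use of $K$ on $X$, then $\ell_1=\ell_3=p(1-p)H(X)$ and $\ell_2=0$.
So $\gamma(P)=p(1-p)H(X)$. Now maximize over $P$.

2) Let $X_1\in\{0,1\}$ and $X_2\in\{0,\dots,L-1\}$, and identify $X$ with the point $S=X_2+LX_1$ of the cycle $\mathbb Z_{2L}$.
Let $Y_1=S+Z \bmod 2L$, with $Z$ uniform on $\{0,1\}$.

Take $P$ uniform.
Given $Y_1=y$, the point $S$ is uniform on the edge $\{y-1,y\}$.
A nonconstant $\varphi$ changes value across at least two of the $2L$ edges, so $H(\varphi(X)|Y_1)\ge1/L$.
A constant $\varphi$ costs $I(X_1;Y_1|X_2)=1$.
Hence $D\ge1/L$.

Now let $P$ be arbitrary and put $\theta=\pi/(L+1)$.
Take $V$ constant and $U=S+M \bmod 2L$, where $M$ is independent of $(X,Z)$ and has probabilities $\mu_k$ proportional to $\sin^2(k\theta)$ for $1\le k\le L$.
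Since $M$ takes $L$ consecutive values, $(U,X_2)$ determines $X_1$.
By \eqref{eq:l1}, $\ell_1=I(U;X_2|Y_1)\le\ell_3$. Moreover
\[
\ell_3\le H(M-Z)-H(M)=1-H(Z|M-Z).
\]
The binary entropy function satisfies $h_2(x)\ge4x(1-x)$.
Applying this to the posterior of $Z$ and then using Jensen's inequality gives
\[
H(Z|M-Z)\ge\Bigl(\sum_{k=1}^{L-1}\sqrt{\mu_k\mu_{k+1}}\Bigr)^2=\cos^2\theta .
\]
The equality follows from $\sin((k-1)\theta)+\sin((k+1)\theta)=2\cos\theta\sin(k\theta)$.
Thus $g\le\sin^2\theta\le\theta^2$.

For the three consequences, let $p\to0$ in 1), let $q\to\infty$ with $p=\frac12$ in 1), and let $L\to\infty$ in 2), respectively.
\end{IEEEproof}

\begin{rem}
The noise entropy does not control the gap.
The first example with $p=\frac12$ has $H(Y_1|X)=1$ and $g=\frac14\log q$.
\end{rem}

\section{The Gap for Additive Noise on a Finite Group}
\label{sec:additive}

Let $G$ be a finite abelian group and let
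\begin{equation}\label{eq:add}
Y_1=f(X_1,X_2)+Z,
\end{equation}
with $Z$ independent of the inputs.
The \emph{entropic doubling} of the noise is
\[
\sigma=H(Z'-Z)-H(Z),
\]
where $Z'$ is an independent copy of $Z$.
Cohen and Zamir \cite{CZ} used noise with little additive structure to obtain large losses in dirty-paper coding.
For the present problem, the doubling determines the gap up to a factor two for every noise law.
The upper bound uses the independent copy of the output from \cite{TT,RTD1}.
The lower bound is a form of Ruzsa's triangle inequality \cite{Ruz}.

\begin{thm}{\bf The Gap and the Doubling of the Noise.}\label{th:add}
Suppose that in \eqref{eq:add} the map $f(\cdot,x_2)$ is onto $G$ for some $x_2$. Then
\[
\sigma/2\le g(K)\le\sigma .
\]
If $G=\mathbb Z_2$, then $g(K)=\sigma$.
\end{thm}

\begin{IEEEproof}
Let $Y_1'=f(X)+Z'$.
For any $P$, constant $V$ and $U=Y_1'$ give $\ell_2=0$ and
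\[
\ell_1=\ell_3=H(Y_1'|Y_1)-H(Z)\le\sigma .
\]

For the lower bound fix $X_2=x_2$, and let $X_1$ be uniform on a set that $f(\cdot,x_2)$ maps bijectively onto $G$.
Then $Y_1$ is independent of $(Z,Z')$, so $I(X;Y_1'|Y_1)=\sigma$.
For any $T=(U,V)$, generated from $X$ independently of $(Z,Z')$,
\begin{align*}
\sigma&=I(T;Y_1'|Y_1)+I(X;Y_1'|T,Y_1)\\
&\le I(T;X|Y_1)+I(X;Y_1'|T)\le\ell_3+\ell_1,
\end{align*}
where the last step uses \eqref{eq:l1}.
Th.~\ref{th:exact} gives $g(K)\ge\sigma/2$.

Finally let $G=\mathbb Z_2$ and, after relabeling, $\Pr[Z=1]=p\le\frac12$.
Keep the same input law and write $H(X|T)=h_2(r)$ with $r\le\frac12$.
Mrs.\ Gerber's lemma \cite{WZ} states that $H(Y_1|T)\ge h_2(p*r)$, where $p*r=p+r-2pr$.
Therefore
\[
\ell_1\ge h_2(p*r)-h_2(p),\qquad \ell_3\ge h_2(p*r)-h_2(r).
\]
The first bound is nondecreasing in $r$.
The second is the information that a Bernoulli$(p)$ bit carries across a binary symmetric channel with crossover $r$, so it is nonincreasing.
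Both equal $\sigma$ at $r=p$, so one of them is always at least $\sigma$.
\end{IEEEproof}

For binary vectors the deterministic model can be chosen as a linear image of $f$, and independently of the input law.

\begin{cor}{\bf Linear Deterministic Models.}
If $G=\mathbb F_2^n$ in Th.~\ref{th:add}, there is a subgroup $A$ such that $\varphi=f\bmod A$ satisfies, for every $P$,
\[
H(\varphi(X)|Y_1)+I(X_1;Y_1|X_2,\varphi(X))\le22\,g(K).
\]
\end{cor}

\begin{IEEEproof}
Apply the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Th.~1.8]{GGMT} to two copies of $Z$.
It gives a subgroup $A$ with
\[
2H(Z+U_A)-H(Z)-\log|A|\le11\sigma,
\]
where $U_A$ is uniform on $A$ and independent of $Z$.
With $\eta=H(Z\bmod A)$, the left side equals $2\eta+\log|A|-H(Z)$.
We have $H(\varphi(X)|Y_1)\le\eta$ and
\begin{align*}
I(X_1;Y_1|X_2,\varphi(X))&\le H(Y_1|\varphi(X))-H(Z)\\
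&\le\eta+\log|A|-H(Z).
\end{align*}
The sum is at most $11\sigma\le22\,g(K)$.
\end{IEEEproof}

\section{The Best Constant Gap and Constant Factor for the Gaussian Case}
\label{sec:gauss}

The Gaussian CIFC-CCM has outputs
\[
Y_1=X_1+aX_2+Z_1,\qquad Y_2=|b|X_1+X_2+Z_2,
\]
with $a,b\in\mathbb C$, $Z_i\sim\mathcal N_{\mathbb C}(0,1)$ and average power constraints $P_1,P_2>0$.
There is no extra input.
With $\cC(x)=\log(1+x)$ and $\bar\alpha=1-\alpha$, the outer bound of \cite{RH1} is the union over $\alpha\in[0,1]$ of
\begin{subequations}\label{eq:gout}
\begin{align}
R_1&\le\cC(\alpha\min\{1,|b|^2\}P_1),\\
R_1+R_2&\le\cC\bigl(P_2+|b|^2P_1+2|b|\sqrt{\bar\alpha P_1P_2}\bigr).
\end{align}
\end{subequations}

The scheme below adds noise to Costa's auxiliary RV \cite{Cos}.
A noisy auxiliary RV was used in \cite{RTD1}, where it is remarked that its variance could be optimized.
The reduction to a broadcast channel when $a|b|=1$ is from \cite{RTD2}.

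\begin{thm}{\bf The Best Constant Gap.}\label{th:gauss}
Fix $P_1,P_2>0$ and $\Delta_1,\Delta_2\ge0$.
The pair $((R_1-\Delta_1)^+,(R_2-\Delta_2)^+)$ is achievable for all gains $a,b$ and all $(R_1,R_2)$ in \eqref{eq:gout} if and only if
\begin{equation}\label{eq:trade}
2^{\Delta_1}\ge1+2^{-\Delta_2}\frac{P_1}{1+P_1}.
\end{equation}
In particular, the smallest per-user gap valid for all gains and powers is $\log\frac{1+\sqrt5}2$.
If $R_2$ may not be reduced, the smallest such gap is one bit.
\end{thm}

\begin{IEEEproof}
Assume \eqref{eq:trade}.
The point $(0,R_2)$ is achievable, and so is $(R_1,0)$, by silencing encoder~2.
We may thus suppose that $R_1>\Delta_1$ and $R_2>\Delta_2$, so that $p=\alpha P_1>0$.
Put
\[
\lambda=\frac p{1+p},\qquad \frac1s=2^{\Delta_2}-\frac1{1+p}>0 .
\]
Let $S,X_0,Z_0$ be independent circularly symmetric Gaussian RVs with variances $1$, $p$ and $\lambda s$. Take $V$ constant and
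\begin{align*}
X_2&=\sqrt{P_2}\,S,\qquad X_1=X_0+\sqrt{\bar\alpha P_1}\,S,\\
U&=X_0+\lambda\bigl(\sqrt{\bar\alpha P_1}+a\sqrt{P_2}\bigr)S+Z_0 .
\end{align*}
For these inputs \eqref{eq:outer} becomes \eqref{eq:gout}.
Lemma~\ref{lem:loss} applies, since \eqref{eq:inner} extends to Gaussian RVs by the usual quantization argument.

The RV $U-\lambda Y_1=(1-\lambda)X_0-\lambda Z_1+Z_0$ has variance $\lambda(1+s)$.
So $h(U|Y_1)\le\log(\pi e\lambda(1+s))$.
The conditional variances of $U$ given $X_2$ and given $X$ are $\lambda(1+p+s)$ and $\lambda s$.
Hence $\ell_2=0$ and
\begin{align*}
\ell_1&\le\log\frac{(1+p)(1+s)}{1+p+s}=\cC(2^{-\Delta_2}\lambda)\le\Delta_1,\\
\ell_3&\le\log(1+1/s)=\Delta_2+\cC(2^{-\Delta_2}\lambda)\le\Delta_1+\Delta_2 .
\end{align*}
This proves achievability.

For the converse take $|b|>1$ and $a=1/|b|$.
Both receivers then observe noisy multiples of $X_1+X_2/|b|$, whose power is at most $P'=(\sqrt{P_1}+\sqrt{P_2}/|b|)^2$.
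By the converse for the Gaussian broadcast channel \cite{Ber}, every achievable pair satisfies
\begin{equation}\label{eq:bc}
R_1\le\cC(P')-\cC(u),\qquad R_2\le\cC(|b|^2u)
\end{equation}
for some $u\in[0,P']$.
The outer bound contains the point
\begin{equation}\label{eq:corner}
R_1^*=\cC(P_1),\qquad R_2^*=\cC(|b|^2P_1)-\cC(P_1).
\end{equation}
If its shift by $(\Delta_1,\Delta_2)$ satisfies \eqref{eq:bc}, then
\begin{align*}
u&\ge2^{-\Delta_2}\frac{P_1}{1+P_1}-\frac1{|b|^2},\\
\Delta_1&\ge\cC(u)+\cC(P_1)-\cC(P').
\end{align*}
As $|b|\to\infty$ we have $P'\to P_1$, and \eqref{eq:trade} follows.

Condition \eqref{eq:trade} holds for all $P_1$ exactly when $2^{\Delta_1}\ge1+2^{-\Delta_2}$.
Setting $\Delta_2=\Delta_1$ and $\Delta_2=0$ gives the last two claims.
\end{IEEEproof}

\begin{thm}{\bf The Best Constant Factor.}
The smallest $\kappa$ such that $(R_1/\kappa,R_2/\kappa)$ is achievable for every Gaussian CIFC-CCM and every $(R_1,R_2)$ in \eqref{eq:gout} is $2$.
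\end{thm}

\begin{IEEEproof}
Time division between $(R_1,0)$ and $(0,R_2)$ gives $\kappa\le2$, as in \cite{RH1}.
For the converse take $|b|>1$, $a=1/|b|$ and $P_2=P_1^2$.
By \eqref{eq:bc}, every achievable pair has
\[
R_1+R_2/|b|^2\le(P'-u)\log e+u\log e=P'\log e .
\]
As $P_1\to0$ we have $P'/P_1\to1$, while the point \eqref{eq:corner} satisfies
\[
\frac{R_1^*+R_2^*/|b|^2}{P_1\log e}\to2-\frac1{|b|^2}.
\]
So $\kappa\ge2-1/|b|^2$ for every $|b|>1$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

We have computed the worst-case gap between the outer bound of Rini and Huppert and capacity for every finite-alphabet cognitive link, when the primary link is arbitrary and may hear an extra cognitive input.
This gap and the entropic distance to a deterministic link bound each other independently of the alphabet sizes, with optimal leading coefficients and exponent.
Approximate determinism is therefore necessary as well as sufficient for such a guarantee.
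In the Gaussian case the per-user gap can be lowered to the logarithm of the golden ratio and no further, and the factor two is optimal.
Any sharper universal approximation of the Gaussian capacity region must use a different outer bound.

\end{document}
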